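# Fixing flat tires without a model of punctures: a sharp logarithmic bound on constraint relaxation in linear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems with additive, possibly unbounded disturbances, subject to $M$ origin-symmetric slab or ellipsoidal constraints over a finite mission. We ask how much the constraints must be inflated by a controller that knows nothing about the disturbance beyond its conditional mean. We give a convex predictive controller, always initialized at the measured state, in which every constraint has its own relaxation factor and no relaxation is ever revoked. For every integrable disturbance process, with probability at least $1-2\varepsilon$, its relaxation is at most $30\max\{3,\ln(M/\varepsilon)\}$ times the level-$\varepsilon$ conditional value-at-risk of the relaxation of any causal controller that knows the entire law. For independent symmetric disturbances no moments are needed and quantiles can be compared directly, at the cost of a constant factor in the violation probability. The order $\ln M$ is optimal over all controllers, already for independent, non-identically distributed disturbances. Disturbance-affine controllers can be forced to lose a factor of order $\sqrt M$. A receding-horizon version gives stage-wise guarantees for all time, for controllable systems with bounded constraint sets and martingale-difference noise with enough moments.

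## 1. INTRODUCTION

Stochastic model predictive control (SMPC) imposes constraints in probability, which makes it applicable to disturbances that have no worst case [2]. Under such disturbances the measured state can leave the feasible region of the optimization problem, and the controller must say what happens next.

Two classes of answers are available. The first protects the guarantee issued at the initial time, by propagating a nominal state [3,4] or by carrying forward the risk left by the previous plan [5,6]. The second is advocated by Fiacchini, Mammarella and Dabbene [1]. It always plans from the measured state and inflates the constraints by a factor that is kept as small as possible. In their image, a driver who gets a flat tire repairs it, however unlikely the puncture was. They name mission-wide and polytopic constraints as directions for further work.

Both classes need a model of the disturbance, at least a covariance. Scenario and distributionally robust methods replace it by samples or by an ambiguity set [7,8]. For a single quadratic cost no such model is needed, by certainty equivalence. With several constraints that principle fails, because the best controller protects the constraints on which future noise will act.

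This paper follows the argument of [1] to its end: *if the controller repairs whatever happens, how much is the model worth?* We measure the answer by the relaxation factor, and we compare with all causal controllers, linear or not, that know the law. For $M$ symmetric constraints, the model is worth a factor of order $\ln M$ in the worst case. The bound does not otherwise depend on the dimension, the system matrices or the number of stages. The disturbance may be correlated, nonstationary and heavy-tailed, provided its conditional means are available. For the zero-mean independent noise of [1], the controller needs no information about the noise and has no learning phase.

We know of no earlier bound of this kind. Competitive control treats a quadratic cost, with a system-dependent ratio [9]. Online control bounds additive regret against linear policies [10]. The approximation schemes for multistage stochastic programs in [11] use samples from the law and a fixed number of stages.

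Several ingredients are borrowed. Greedy minimization of a steep potential gives logarithmic ratios in online load balancing [12,13], and our lower bound adapts the halving argument of [14]. There, loads are nonnegative and assignments are final, so loads increase automatically. Here they are signed and all plans are revised at every step. The device that restores the argument is to make the *relaxations* monotone. The comparison plan, a shifted solution plus a response to the last disturbance, extends the one in [1] to an arbitrary reference controller. The stopping and summation arguments are classical in martingale theory [15,16]. No theorem of [1] is used.

Section 2 states the problem and Section 3 introduces the scheme. Section 4 contains its guarantees. Section 5 gives the lower bound and shows that two simpler designs fail. Section 6 concludes. The proofs are in the Appendix.

**Notation.** The Euclidean norm is $|\cdot|$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We write $a_+=\max\{a,0\}$. The subscript $t|k$ denotes a quantity concerning time $t$ and computed at time $k$. For $\varepsilon\in(0,1)$, the conditional value-at-risk [17] is
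$$\mathrm{CVaR}_\varepsilon(X)=\inf_a\{a+\mathbb E(X-a)_+/\varepsilon\}.$$

## 2. PROBLEM FORMULATION

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k, \tag{1}$$
where $x_k\in\mathbb R^n$ is measured and $x_0$ is given. The constraints are
$$|y_{t,i}|\le 1,\qquad y_{t,i}=C_ix_t+D_iu_t,\qquad i=1,\dots,q. \tag{2}$$
The matrices $C_i,D_i$ may have any number of rows. Thus (2) covers symmetric polytopes, the centered ellipsoids of [1], and their intersections.

A mission consists of the times $t=0,\dots,T-1$. It has $M=qT$ constraints, indexed by $j=(t,i)$.

The available information is a filtration $(\mathcal F_k)$ for which $w_{k-1}$ is $\mathcal F_k$-measurable. For integrable disturbances, the *point forecasts* are
$$\hat w_{t|k}=\mathbb E\{w_t\mid\mathcal F_k\},\qquad t\ge k.$$
They vanish for martingale-difference noise, and in particular for independent zero-mean noise.

A *reference controller* $\pi$ is any adapted integrable input sequence. It may be designed with full knowledge of the law. In statements about independent disturbances, a controller is any measurable function of the past disturbances and of an independent random seed, and integrability is not required.

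The relaxation that $\pi$ needs on the mission is the random variable
$$\gamma^\pi=\max_{t,i}|y^\pi_{t,i}|. \tag{3}$$
The inequality $\Pr\{\gamma^\pi>\gamma\}\le\varepsilon$ is the mission-wide chance constraint for the sets inflated by $\gamma$. The original constraints hold when $\gamma^\pi\le1$.

**Remark 1 (Asymmetric polytopes).** Suppose that a constraint polytope $\mathbb Z$ contains the origin in its interior and $-\mathbb Z\subseteq c\,\mathbb Z$. The gauges of $\mathbb Z$ and $\mathbb Z\cap-\mathbb Z$ then differ by at most the factor $c$. The comparisons with $\gamma^\pi$ below therefore apply to $\mathbb Z$ with this extra factor.

We seek one controller that:

1. solves a convex problem from the measured state, using only the system, the constraints and the point forecasts;
2. needs a relaxation comparable to that of every reference controller, under every law.

## 3. MONOTONE CONSTRAINT RELAXATION

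### 3.1 The optimization problem

Fix a real $p\ge3$ and set $\gamma_{t,i|-1}=0$. At time $k$, *monotone-relaxation MPC* (MR-MPC) solves
$$
\begin{aligned}
\min_{z,v,\gamma,\eta}\quad&\sum_{t,i}\theta_t\,(\gamma_{t,i}^p+\eta_{t,i}^p)\\
\text{s.t.}\quad&z_k=x_k,\qquad z_{t+1}=Az_t+Bv_t+\hat w_{t|k},\\
&|C_iz_t+D_iv_t|^2\le\gamma_{t,i}\,\eta_{t,i},\qquad \eta_{t,i}\ge0,\\
&\gamma_{t,i}\ge\gamma_{t,i|k-1}.
\end{aligned}\tag{4}
$$
The cost is convex, and the constraints are linear or second-order conic. We use two forms.

* In the *mission form*, $t=k,\dots,T-1$ and $\theta_t=1$.
* In the *receding form*, $t=k,\dots,k+N-1$ and $\theta_t=e^{t/N}$. The forecasts are zero and $z_{k+N}=0$ is imposed. Plans and relaxations are zero beyond the horizon. Dividing the cost by $\theta_k$ makes the problem time-invariant.

Let $y_{j|k}$ and $\gamma_{j|k}$ be the optimal planned outputs and relaxations. For a past index $j=(t,i)$ with $t<k$, they keep their values from time $t$. In particular, $y_{j|k}$ is the realized output whenever $t\le k$. We write $\theta_j=\theta_t$ and $y_{j|-1}=0$.

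**Proposition 1 (Feasibility).** *The mission form has a solution at every state. So does the receding form if $(A,B)$ is controllable and $N\ge n$. Every solution satisfies*
$$\gamma_{j|k}=\max\{\gamma_{j|k-1},\,|y_{j|k}|\}. \tag{5}$$

The proof is in Appendix A. By (5), $\gamma_{j|k}$ is the largest value ever planned for constraint $j$. The term $\eta^p$ discourages the plan from using all of a relaxation that has already been granted.

### 3.2 MR-MPC algorithm

OFFLINE STEP. Choose $p$, and $N$ in the receding form, as in Section 4. Set all relaxations to zero.

ONLINE IMPLEMENTATION. At each time $k$:

1. Measure $x_k$ and obtain the forecasts, if they are not zero.
2. Solve (4), breaking ties by the least-norm input sequence.
3. Apply the first input and store the relaxations.

### 3.3 A one-step inequality

A *correction* at time $0$ is a plan satisfying the dynamic constraints of (4). A correction at time $k\ge1$ is a sequence $(\Delta z_t,\Delta v_t)_{t\ge k}$ such that
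$$
\Delta z_k=w_{k-1}-\hat w_{k-1|k-1},\qquad
\Delta z_{t+1}=A\Delta z_t+B\Delta v_t+\hat w_{t|k}-\hat w_{t|k-1}. \tag{6}
$$
In the receding form, a correction must also vanish for $t\ge k+N$. Its outputs are denoted by $h_{j,k}$, with $h_{j,k}=0$ for past indices. Adding a correction to the previous plan gives a plan that is admissible at time $k$.

**Lemma 1.** *There is a process $\Phi_k\ge\sum_j\theta_j\gamma_{j|k}^p$ with $\Phi_{-1}=0$, and there are $\mathcal F_k$-measurable vectors $a_{j,k}$ with $|a_{j,k}|\le2p\gamma_{j|k}^{p-1}$, such that every correction at time $k$ satisfies*
$$
\Phi_k-\Phi_{k-1}\le\sum_j\theta_j\Big[a_{j,k-1}^\top h_{j,k}+2p^2\big(\gamma_{j|k-1}+|h_{j,k}|\big)^{p-2}|h_{j,k}|^2\Big]. \tag{7}
$$

The proof is in Appendix A.

Every reference controller supplies corrections for the mission form. Let $\zeta_t=(x_t^\pi,u_t^\pi)$. Conditional expectations of (1) show that
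$$\mathbb E\{\zeta_t\mid\mathcal F_k\}-\mathbb E\{\zeta_t\mid\mathcal F_{k-1}\},\qquad t\ge k, \tag{8}$$
satisfies (6) for $k\ge1$. For $k=0$ we omit the second term and obtain a plan. The outputs of (8) are the increments of the martingales $\mathbb E\{y_j^\pi\mid\mathcal F_k\}$. MR-MPC does not know these corrections, but it optimizes over a set that contains them.

## 4. PROPERTIES OF MR-MPC

### 4.1 Mission-wide constraints

Let $\gamma^{\rm MR}$ be the relaxation (3) needed in closed loop by the mission form. The main result is the following.

**Theorem 1.** *Let the disturbance be any integrable process, and run MR-MPC with its point forecasts. For every reference controller $\pi$ and every $\varepsilon\in(0,1)$,*
$$\Pr\big\{\gamma^{\rm MR}>30\,p\;\mathrm{CVaR}_\varepsilon(\gamma^\pi)\big\}\le\varepsilon+Me^{-p}. \tag{9}$$
*Moreover,*
$$\sum_j\mathbb E|y_j^{\rm MR}|^p\le(3p)^p\sum_j\mathbb E|y_j^\pi|^p. \tag{10}$$

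The proof is in Appendices B and C.

For $p=\max\{3,\ln(M/\varepsilon)\}$, the right side of (9) is at most $2\varepsilon$. Hence, if some controller has $\mathrm{CVaR}_\varepsilon(\gamma^\pi)\le1/(30p)$, then MR-MPC meets the unrelaxed constraints on the whole mission with probability at least $1-2\varepsilon$.

**Remark 2 (Why CVaR appears).** In this generality it cannot be replaced by a quantile. Take $x_0=0$ and $x_1=u_0+w_0$, with a constraint on the state only. Let $w_0=-b$ with probability $1-\varepsilon$, and $w_0=b(1-\varepsilon)/\varepsilon$ otherwise. The mean is zero. A controller that knows $b$ obtains $x_1=0$ with probability $1-\varepsilon$. Any fixed controller obtains it with probability zero, for all but countably many $b$.

Independence and symmetry remove this obstruction.

**Theorem 2.** *Let the $w_k$ be independent, not necessarily identically distributed. Run the mission form with zero forecasts, and let $\pi$ be any controller.*

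*(i) If each $w_k$ has the same law as $-w_k$, then for every $\gamma>0$, with no moment assumption,*
$$\Pr\{\gamma^{\rm MR}>9p\gamma\}\le4\Pr\{\gamma^\pi>\gamma\}+Me^{-p}.$$

*(ii) If each $w_k$ is centered Gaussian, then*
$$\Pr\big\{\gamma^{\rm MR}>14\,p\max_j\|y_j^\pi\|_2\big\}\le Me^{-p}.$$

The proof is in Appendix D.

Part (i) compares one chance constraint with another, at all relaxation levels at once. It includes, for instance, Cauchy noise.

To interpret (ii), suppose that a linear controller designed for the true covariances gives centered scalar outputs with standard deviation at most $\sigma$. Boole's inequality and the Gaussian tail bound certify the relaxation $\sigma\sqrt{2\ln(2M/\varepsilon)}$ for it. Without the covariances, MR-MPC comes within a factor $O(\sqrt{\ln(2M/\varepsilon)})$ of that certificate.

### 4.2 Stage-wise constraints for all time

The increasing weights of the receding form remove the dependence on the mission length.

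**Theorem 3.** *Let $(A,B)$ be controllable, and let the set defined by (2) be bounded. There is an integer $N_0$, depending only on the system and the constraints, with the following property. Take $N\ge N_0$, $\varepsilon\in(0,1)$ and $p=\max\{3,1+\ln(qN/\varepsilon)\}$. For every initial state, every martingale-difference disturbance and every reference controller $\pi$, the receding form satisfies*
$$\Pr\Big\{\max_i|y^{\rm MR}_{k,i}|>33\,p\,\sup_{t,i}\|y^\pi_{t,i}\|_p\Big\}\le\varepsilon\qquad\text{for all }k\ge0.$$
*For independent centered Gaussian disturbances, the threshold can be replaced by $28\,p\,\sup_{t,i}\|y^\pi_{t,i}\|_2$.*

The proof, with a formula for $N_0$, is in Appendix E. The theorem is informative when the supremum is finite. Under i.i.d. Gaussian noise, one controller therefore serves every covariance matrix, from the first step onward.

All probabilities in this section concern the actual closed loop started at $x_0$. They are not conditioned on later states.

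## 5. LOWER BOUNDS AND SIMPLER DESIGNS

### 5.1 The logarithm is necessary

**Theorem 4.** *For every integer $L\ge2$ and each case below, there are a system (1) with $x_0=0$, a mission with $M$ scalar constraints, and a finite family of disturbance laws with the following property. For every controller, even one that knows the family, some law in the family gives $\Pr\{\gamma\ge L\}\ge1-e^{-L}$, where $\gamma$ is that controller's relaxation (3).*

*(i) The disturbances are independent, symmetric and bounded, and $M\le128^L$. Each law admits a controller with $\gamma^\pi\le2$ surely.*

*(ii) The disturbances are independent centered Gaussian, and $M\le128^L$. Each law admits a controller with $\max_j\|y_j^\pi\|_2\le2$.*

*(iii) The disturbances are i.i.d., symmetric and bounded, and $M\le(64L)^L$. Each law admits a controller with $\gamma^\pi\le2$ surely.*

The proof is in Appendix F.

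At a fixed small violation level, (i) and (ii) show that the order $\ln M$ in Theorems 1 and 2 is optimal. Taking $L=\lfloor p\rfloor$ in (i) shows that the factor $3p$ in (10) has optimal order. For identically distributed noise, (iii) gives the lower bound $\ln M/\ln\ln M$ in order, so a factor $\ln\ln M$ remains open there.

### 5.2 Linear feedback and a common relaxation factor

**Proposition 2.**

*(i) Let $d$ be a power of two. There is a problem with $M=4d$ such that, for every fixed disturbance-affine controller, some symmetric two-point law makes its relaxation at least $\sqrt M/4$ with probability at least $1/2$. A controller that knows this law has $\gamma^\pi\le1$.*

*(ii) Consider the rule that plans from the measured state so as to minimize one common relaxation factor for all remaining constraints. There is a scalar system with i.i.d. sign noise and $M=2T$ on which its relaxation has $L^2$ norm at least $\sqrt{T-1}/2$, while the zero input has $\gamma^\pi\le1$.*

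The proof is in Appendix G. Part (i) shows that a logarithmic ratio requires nonlinear feedback. Part (ii) shows that the most direct model-free version of minimal relaxation does not attain it.

## 6. CONCLUSION AND FUTURE WORKS

For linear systems with symmetric slab or ellipsoidal constraints, planning from the measured state can replace all probabilistic information beyond point forecasts. The worst-case cost, in the sense of Theorem 1, is a factor of order $\ln M$ in the relaxation, and one convex program per step attains this order.

Three questions remain. We do not know whether a logarithmic ratio survives when the lower bounds $\gamma_{t,i|k-1}$ in (4) are reset to zero, which would make the controller memoryless. The gap for i.i.d. noise is open. Finally, MR-MPC addresses the constraints only, and combining it with near-optimality of a separate performance cost is left for future work.

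## APPENDIX

### A. Proof of Proposition 1 and Lemma 1

For $r\ge0$, let $g_r(y)$ be the minimum of $\gamma^p+\eta^p$ subject to $\gamma\ge r$, $\eta\ge0$ and $\gamma\eta\ge|y|^2$. It is attained only at $\gamma=\max\{r,|y|\}$, and
$$
g_r(y)=\begin{cases}r^p+|y|^{2p}/r^p,&|y|<r,\\ 2|y|^p,&|y|\ge r.\end{cases}
$$
Problem (4) therefore minimizes the continuous coercive function $\sum_j\theta_jg_{\gamma_{j|k-1}}(y_j)$ over the affine set of planned outputs. This set is nonempty under the stated assumptions. This proves Proposition 1.

The function $g_r$ is continuously differentiable, since both radial derivatives equal $2pr^{p-1}$ at $|y|=r$. Off this sphere, its Hessian is at most $2p(2p-1)\max\{r,|y|\}^{p-2}I$. Taylor's formula along a segment gives, for $|y|\le r$ and any $h$,
$$
g_r(y+h)\le g_r(y)+\nabla g_r(y)^\top h+2p^2(r+|h|)^{p-2}|h|^2,\qquad|\nabla g_r(y)|\le2pr^{p-1}. \tag{11}
$$
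Sum over all indices, past ones included, and define
$$\Phi_k=\sum_j\theta_jg_{\gamma_{j|k}}(y_{j|k})=\sum_j\theta_jg_{\gamma_{j|k-1}}(y_{j|k}).$$
The two sums agree by (5), and $\Phi_k\ge\sum_j\theta_j\gamma_{j|k}^p$.

The previous plan plus a correction is admissible at time $k$ and has the same past outputs. By optimality,
$$\Phi_k\le\sum_j\theta_jg_{\gamma_{j|k-1}}(y_{j|k-1}+h_{j,k}).$$
Now (11) gives (7), with $a_{j,k}=\nabla g_{\gamma_{j|k}}(y_{j|k})$. ∎

### B. Proof of Theorem 1: inequality (9)

**Stopping.** Put $\lambda=\mathrm{CVaR}_\varepsilon(\gamma^\pi)$ and $G_k=\mathbb E\{\gamma^\pi\mid\mathcal F_k\}$. Let $\tau$ be the first $k\le T-1$ with $G_k>\lambda$, and let $\tau=\infty$ if there is none.

If the event $\{\tau<\infty\}$ has positive probability, the mean of $\gamma^\pi$ on it equals that of $G_\tau$ and so exceeds $\lambda$. By the definition of CVaR, the mean of $\gamma^\pi$ on any event of probability at least $\varepsilon$ is at most $\lambda$. Hence
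$$\Pr\{\tau<\infty\}\le\varepsilon. \tag{12}$$

Let $I_k=\mathbf 1\{\tau>k\}$, $I_{-1}=1$ and $\kappa=\min\{\tau-1,T-1\}$. Let $\mathcal F_{-1}$ be trivial. We use the corrections (8).

For the moment fix $j$ and omit it from the notation. Write $m_k=\mathbb E\{y_j^\pi\mid\mathcal F_k\}$ and $m_{-1}=0$, so that $h_k=m_k-m_{k-1}$. Since $|m_k|\le G_k$, we have $|m_k|\le\lambda$ and $|h_k|\le2\lambda$ whenever $I_k=1$. By induction in (7), all the variables $I_k\gamma_{j|k}$ are bounded.

**Two conditional bounds.** Set $d_0=0$ and $d_k=|h_k|\mathbf 1\{\tau=k\}$ for $k\ge1$. We claim that, for $l\ge-1$,
$$
\mathbb E\Big\{\sum_{k>l}d_k\,\Big|\,\mathcal F_l\Big\}\le2\lambda I_l,\qquad
\mathbb E\Big\{\sum_{k>l}I_k|h_k|^2\,\Big|\,\mathcal F_l\Big\}\le5\lambda^2I_l. \tag{13}
$$
For $l\ge0$, the first sum is at most $(\lambda+G_\tau)\mathbf 1\{l<\tau<\infty\}$. By optional sampling, its conditional mean is at most $(\lambda+G_l)I_l\le2\lambda I_l$. The case $l=-1$ follows by averaging the case $l=0$.

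Next, $I_k=I_{k-1}-\mathbf 1\{\tau=k\}$, and $h_k$ has conditional mean zero for $k\ge1$. Thus every $\mathcal F_{k-1}$-measurable vector $b$ with $I_{k-1}b$ bounded satisfies
$$\big|\mathbb E\{I_kb^\top h_k\mid\mathcal F_{k-1}\}\big|\le|b|\,\mathbb E\{d_k\mid\mathcal F_{k-1}\},\qquad k\ge1. \tag{14}$$
Now write
$$I_k|h_k|^2=I_k(|m_k|^2-|m_{k-1}|^2)-2I_km_{k-1}^\top h_k.$$
Summed over $k>l$, the first terms telescope to at most $\lambda^2I_l$. By (14) and the first bound in (13), the remaining terms have conditional mean at most $4\lambda^2I_l$. This proves (13).

**Use of monotonicity.** Let $\omega_l\ge0$ be adapted and nondecreasing. Let $c_k\ge0$ satisfy $\mathbb E\{\sum_{k>l}c_k\mid\mathcal F_l\}\le cI_l$ for all $l\ge-1$. Summation by parts gives
$$
\mathbb E\sum_k\omega_{k-1}c_k=\mathbb E\Big[\omega_{-1}\sum_kc_k+\sum_{l\ge0}(\omega_l-\omega_{l-1})\sum_{k>l}c_k\Big]\le c\,\mathbb E\,\omega_\kappa. \tag{15}
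$$

Multiply (7) by $I_k$, sum over $k$, and take expectations. The left side becomes $\mathbb E\Phi_\kappa$. The linear term is zero at $k=0$. For $k\ge1$ we bound it by (14), and then use (15) with $\omega_l=\gamma_{j|l}^{p-1}$. For the quadratic term we use (15) with $\omega_l=(\gamma_{j|l}+2\lambda)^{p-2}$. Both weights are nondecreasing by (5).

With $\bar\gamma_j=\gamma_{j|\kappa}$, the bounds (13) now give
$$
\sum_j\mathbb E\bar\gamma_j^p\le\sum_j\mathbb E\Big[4p\lambda\bar\gamma_j^{p-1}+10p^2\lambda^2(\bar\gamma_j+2\lambda)^{p-2}\Big].
$$
Put $\rho_j=\max\{\bar\gamma_j,11p\lambda\}$. The bracket is at most
$$\Big(\tfrac4{11}+\tfrac{10}{121}e^{2/11}\Big)\rho_j^p\le\tfrac12\big(\bar\gamma_j^p+(11p\lambda)^p\big).$$
Therefore $\sum_j\mathbb E\bar\gamma_j^p\le M(11p\lambda)^p$.

On $\{\tau=\infty\}$ we have $\gamma^{\rm MR}\le\max_j\bar\gamma_j$. Markov's inequality, (12) and $11e<30$ prove (9). If $\lambda=0$, all the $\bar\gamma_j$ vanish almost surely and the conclusion is the same. ∎

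### C. Moment bounds and proof of inequality (10)

**Lemma 2.** *In either form of MR-MPC, consider adapted corrections at times $k=0,\dots,\bar k$. Suppose that their outputs are in $L^p$ and that $\mathbb E\{h_{j,k}\mid\mathcal F_{k-1}\}=0$ for $k\ge1$. Put $m_j=\sum_{k\le\bar k}h_{j,k}$ and*
$$R^p=\sum_j\theta_j\mathbb E\gamma_{j|\bar k}^p,\qquad Y^p=\sum_j\theta_j\|m_j\|_p^p,\qquad S^p=\sum_j\theta_j\|m_j\|_2^p.$$

*(a) Then $R\le3pY$.*

*(b) If each $h_{j,0}$ is deterministic, and each $h_{j,k}$ with $k\ge1$ is Gaussian and independent of $\mathcal F_{k-1}$, then $R\le5pS$.*

*Proof.* Induction in (7) and Hölder's inequality show that $R<\infty$. The linear terms have mean zero, so
$$R^p\le2p^2\sum_{j,k}\theta_j\,\mathbb E\Big[(\gamma_{j|k-1}+|h_{j,k}|)^{p-2}|h_{j,k}|^2\Big]. \tag{16}$$

(a) Since $r+|h|\le\max\{r/(1-1/p),\,p|h|\}$,
$$(r+|h|)^{p-2}\le e\,r^{p-2}+p^{p-2}|h|^{p-2}.$$
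Fix $j$, write $\gamma_k=\gamma_{j|k}$, and let $\mu_k$ be the partial sums of $h_{j,k}$. The martingale property and monotonicity give
$$
\mathbb E\,\gamma_{k-1}^{p-2}|h_{j,k}|^2=\mathbb E\,\gamma_{k-1}^{p-2}(|\mu_k|^2-|\mu_{k-1}|^2)\le\mathbb E\,\gamma_k^{p-2}|\mu_k|^2-\mathbb E\,\gamma_{k-1}^{p-2}|\mu_{k-1}|^2.
$$
By telescoping and Hölder's inequality, the weighted sum of these terms over $j$ and $k$ is at most $R^{p-2}Y^2$.

The parallelogram law gives Clarkson's inequality $|\frac{a+b}2|^p+|\frac{b-a}2|^p\le\frac12(|a|^p+|b|^p)$. Bounding its first term below by the tangent at $a$ yields
$$|b|^p\ge|a|^p+p|a|^{p-2}a^\top(b-a)+2^{1-p}|b-a|^p.$$
With $a=\mu_{k-1}$ and $b=\mu_k$, this implies $\sum_k\mathbb E|h_{j,k}|^p\le2^{p-1}\mathbb E|m_j|^p$. Hence (16) gives
$$R^p\le2ep^2R^{p-2}Y^2+(2pY)^p.$$
If $R>3pY$, division by $R^p$ gives $1\le2e/9+(2/3)^3$, which is false.

(b) Fix $j$ with $\sigma=\|m_j\|_2>0$. Indices with $\sigma=0$ contribute nothing to the right side of (16). We have $\sigma^2=\sum_k\mathbb E|h_{j,k}|^2$ and
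$$(r+|h|)^{p-2}\le\max\{r,p\sigma\}^{p-2}e^{|h|/\sigma}.$$
Let $h$ be centered Gaussian with $\mathbb E|h|^2=s^2\le\sigma^2$. Then $|h|^2$ is a convex combination of variables distributed as $s^2g^2$, with $g$ standard normal. The function $t\mapsto te^{\sqrt t/\sigma}$ is convex, so
$$\mathbb E|h|^2e^{|h|/\sigma}\le s^2\,\mathbb E g^2e^{|g|}\le4\sqrt e\,s^2\le7s^2.$$
The same final bound holds for the deterministic $h_{j,0}$. Independence, monotonicity and Hölder's inequality turn (16) into
$$R^p\le14p^2R^{p-2}S^2+14(pS)^p.$$
If $R>5pS$, this gives $1\le14/25+14/125$, which is false. ∎

To prove (10), assume that its right side is finite. Apply (a) to the corrections (8) with $\bar k=T-1$. Then $m_j=y_j^\pi$ and $|y_j^{\rm MR}|\le\gamma_{j|\bar k}$. ∎

### D. Proof of Theorem 2

(i) Write $w_k=s_k\bar w_k$, where $(\bar w_k)$ has the law of the disturbance sequence and the $s_k$ are independent fair signs. Condition on $(\bar w_k)$ and on the seed of $\pi$. The remaining probability space is finite.

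Let
$$f_k=\Pr\{\gamma^\pi>\gamma\mid s_0,\dots,s_{k-1}\}.$$
It suffices to bound the conditional probability of $\{\gamma^{\rm MR}>9p\gamma\}$ by $4f_0+Me^{-p}$. We may assume $f_0<1/4$.

Let $\tau$ be the first $k\le T-1$ with $f_k\ge1/4$, and let $\tau=\infty$ if there is none. Doob's inequality gives $\Pr\{\tau<\infty\}\le4f_0$. On $\{\tau=\infty\}$ we have $\gamma^\pi\le\gamma$, because $f_{T-1}\in\{0,1\}$.

On $\{\tau=k\}$ we have $f_k\le2f_{k-1}<1/2$. More than half of the future sign patterns therefore give $\gamma^\pi\le\gamma$, so some two opposite patterns both do. Average their trajectories. The average agrees with the actual trajectory through time $k$ and has zero disturbances from time $k$ on. By convexity, it satisfies all constraints at level $\gamma$.

Now consider $\tilde w_k=w_k\mathbf 1\{\tau>k\}$, a martingale-difference sequence. Under $\tilde w$, follow $\pi$ until $\tau$ and the averaged trajectory afterwards. This controller is adapted, and its relaxation is surely at most $\gamma$. By (10) and Markov's inequality, the relaxation of MR-MPC driven by $\tilde w$ exceeds $3ep\gamma$ with probability at most $Me^{-p}$.

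On $\{\tau=\infty\}$, MR-MPC has the same trajectory under $w$ and $\tilde w$. Since $3e<9$, the conditional bound follows. Averaging over the conditioning proves (i).

(ii) Assume that the outputs of $\pi$ are in $L^2$. Among the inputs $u_0,\dots,u_{T-1}$ there may be directions that no output sees, so we first check that the inputs can be taken in $L^2$.

Choose new inputs successively. At time $t$, take the first block of the least-norm continuation that reproduces the output vector $\mathbb E\{y^\pi\mid\mathcal F_t\}$ under zero future noise. To see that such a continuation exists, let $V_t$ be the subspace of output vectors generated by inputs at times $t$ and later. Modulo $V_t$, the vector $y^\pi$ is an $\mathcal F_{t-1}$-measurable term plus the open-loop responses to $w_{t-1},w_t,\dots$. Hence the increment of its conditional mean at time $t$ is the open-loop response to $w_{t-1}$ plus an element of $V_t$. Similarly, the conditional mean at time $0$ is the response to $x_0$ plus an element of $V_0$. The new inputs are thus well defined, adapted and in $L^2$, and they produce $y^\pi$.

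Project each state and input orthogonally onto the affine functions of the disturbances. The projection preserves (1) and does not increase any $\|y_j^\pi\|_2$. It preserves causality, since an input is independent of later disturbances. The resulting affine controller has Gaussian corrections (8), so Lemma 2(b) applies. Markov's inequality and $5e<14$ finish the proof. ∎

### E. Proof of Theorem 3

Choose $K$ with $A_K^n=0$, where $A_K=A+BK$. Boundedness of the constraint set means that the stacked matrices $[C_i\ D_i]$ have full column rank. Hence there are matrices $H_{l,i,i'}$ such that, for all $(x,u)$ and $0\le l<n$,
$$(C_i+D_iK)A_K^l\,x=\sum_{i'}H_{l,i,i'}(C_{i'}x+D_{i'}u).$$
Put
$$\Lambda=\max_i\sum_{l,i'}\|H_{l,i,i'}\|,\qquad N_0=n+\max\{1,\lceil\Lambda\rceil\},\qquad\nu=N-n.$$

**Truncation.** Let $\chi(r)=(1-r/\nu)_+$. Given a noise-free trajectory $(z_t,v_t)_{t\ge k}$, define
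$$
(\tilde z_t,\tilde v_t)=\chi(t-k)(z_t,v_t)+\frac1\nu\sum_{l=0}^{n-1}\mathbf 1\{1\le t-l-k\le\nu\}\,\big(A_K^lz_{t-l},\,KA_K^lz_{t-l}\big). \tag{17}
$$
For integers $r\ge1$ we have $\chi(r-1)-\chi(r)=\nu^{-1}\mathbf 1\{r\le\nu\}$. Substitution then shows that (17) is again a noise-free trajectory. It starts at $z_k$ and vanishes for $t\ge k+N$.

Assume that $\beta=\sup_{t,i}\|y^\pi_{t,i}\|_p$ is finite, and apply (17) to each sequence (8). We obtain corrections for the receding form that satisfy the hypotheses of Lemma 2.

**Size of their sum.** Fix $\bar k$. For a fixed output index, summing the original increments over any interval of $k$ gives a conditional expectation of $y^\pi_{t,i}$, or a difference of two. Such a sum has $L^p$ norm at most $2\beta$.

Since $\chi(t-k)=\nu^{-1}\sum_{r=1}^\nu\mathbf 1\{t-k<r\}$, the first term of (17), summed over $k\le\min\{\bar k,t\}$, is an average of interval sums. The second term is a combination of interval sums whose coefficient norms add up to at most $\Lambda/\nu\le1$. Therefore $\|m_{t,i}\|_p\le4\beta$. Also $m_{t,i}=0$ for $t\ge\bar k+N$.

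Finally, $\sum_{t<\bar k+N}\theta_t\le eN\theta_{\bar k}$. Keeping only the terms $t=\bar k$ in $R^p$, Lemma 2(a) gives
$$\mathbb E\max_i|y^{\rm MR}_{\bar k,i}|^p\le eqN(12p\beta)^p.$$
Markov's inequality proves the first claim, because $12e<33$ and $qNe^{1-p}\le\varepsilon$.

In the Gaussian case, let $\sigma=\sup_{t,i}\|y^\pi_{t,i}\|_2<\infty$. States and inputs are then in $L^2$ by the rank condition, and we replace $\pi$ by its affine projection as in Appendix D. Interval sums are orthogonal projections in $L^2$, so $\|m_{t,i}\|_2\le2\sigma$. Lemma 2(b) replaces $12p\beta$ by $10p\sigma$, and $10e<28$. ∎

### F. Proof of Theorem 4

**The system.** It consists of $J$ uncoupled copies of the following pipeline. The state has blocks $X^1,\dots,X^{L+1}$, each indexed by $b\in\{\pm1\}^L$. The input has blocks $U^1,\dots,U^L$, where $U^l$ is indexed by the prefixes $b_{<l}=(b_1,\dots,b_{l-1})$. The dynamics are
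$$X^1_{k+1}=W^1_k,\qquad X^{l+1}_{k+1}(b)=X^l_k(b)+b_l\,U^l_k(b_{<l})+W^{l+1}_k(b),$$
with $W^{L+1}=0$. The constraints are $|X^{L+1}_t(b)|\le1$. We take $T=L+2$, so $M=(L+2)2^LJ$.

**The laws.** A law is specified by one secret $b^*\in\{\pm1\}^L$ for each copy. For $l\le L$,
$$W^l_k(b)=\xi^l_k\,\mathbf 1\{b_{<l}=b^*_{<l}\},$$
where the $\xi^l_k$ are independent across levels, times and copies.

In cases (i) and (ii), $\xi^l_k=0$ unless $k=l-1$. The variable $\xi^l_{l-1}$ is a fair sign in (i) and standard normal in (ii). In case (iii), every $\xi^l_k$ equals $\pm1$ with probability $1/(2L)$ each, and is zero otherwise.

**A controller that knows the secrets.** Set $U^l_k(b^*_{<l})=-b^*_l\,\xi^l_{k-1}$ for $k\ge1$, and set all other inputs to zero. The disturbance and input of level $l$ then contribute
$$\xi^l_{k-1}(1-b_lb^*_l)\,\mathbf 1\{b_{<l}=b^*_{<l}\}$$
to coordinate $b$. This vanishes unless $l$ is the first index at which $b$ and $b^*$ differ. Each constrained output is therefore zero or twice a single $\xi$. This proves the claims about $\pi$.

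**Any fixed controller.** Draw the secrets independently and uniformly. In each copy,
$$X^{L+1}_{L+1}(b^*)=\sum_{l=1}^L\big(\xi^l_{l-1}+b^*_l\,U^l_l(b^*_{<l})\big). \tag{18}$$
Call a copy *quiet* if, for every $l$, we have $\xi^l_{l-1}\ge1$ and $\xi^l_k=0$ for all $k<l-1$. Copies are quiet independently, with some probability $\vartheta$. In cases (i) and (ii), $\vartheta\ge8^{-L}$. In case (iii),
$$\vartheta=(1-1/L)^{L(L-1)/2}(2L)^{-L}\ge(4L)^{-L}.$$

Condition on all the $\xi$, on the controller's seed, and on the secrets of the copies that are not quiet. In a quiet copy, $w_0,\dots,w_{l-1}$ depend on the secret only through $b^*_{<l}$. The inputs at time $l$ are therefore determined before the bits $b^*_l$ of the quiet copies are revealed.

With $\mathrm{sgn}\,0=1$, the products $b^*_l\,\mathrm{sgn}\,U^l_l(b^*_{<l})$ are thus independent fair signs, across all levels and quiet copies. If all $L$ of them are positive in one quiet copy, then (18) is at least $L$. The probability that no copy has this property is
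$$(1-\vartheta2^{-L})^J\le\exp(-J\vartheta2^{-L}).$$
Take $J=L16^L$ in cases (i) and (ii), and $J=L(8L)^L$ in case (iii). The last bound is then at most $e^{-L}$. The bounds on $M$ follow from $L(L+2)\le4^L$. The probability estimate holds on average over the secrets, so it holds for some fixed choice of them. ∎

### G. Proof of Proposition 2

(i) We use a Hadamard construction of the kind introduced by Sobczyk for projection constants [18]. Let $H$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. Take $x_{k+1}=w_k$, $x_0=0$ and $T=2$. Constrain every coordinate of $u$ and of $x-Hu$.

Let $w_0=\pm v$, where $v$ belongs to $\{\pm1\}^d$ or to $H\{\pm1\}^d$. A controller that knows $v$ has relaxation one, using $u=0$ in the first case and $u=H^\top x$ in the second.

An affine controller has $u_1=Fw_0+f$. Let $c$ be the maximum of $\|Fv\|_\infty$ and $\|(I-HF)v\|_\infty$ over these vectors $v$. Every row of $F$ and of $(I-HF)H$ has $\ell_1$ norm at most $c$. Hence
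$$d=\operatorname{tr}(FH)+\operatorname{tr}\big((I-HF)HH^\top\big)\le2c\sqrt d,$$
so $c\ge\sqrt d/2=\sqrt M/4$. For a maximizing $v$, convexity shows that at least one of $w_0=\pm v$ needs relaxation at least $c$, whatever the offset $f$.

(ii) Take $x_{k+1}=u_k+w_k$ and $x_0=0$, with outputs $y_{t,1}=x_t-u_t/2$ and $y_{t,2}=u_t/2$. Every noise-free plan from $x_k$ satisfies
$$x_k=\sum_{t=k}^{T-1}2^{-(t-k)}y_{t,1}+2^{-(T-1-k)}y_{T-1,2}.$$
The coefficients are positive and add up to $2$. The smallest common relaxation is therefore $|x_k|/2$, and it is attained only by the constant input $x_k$.

The rule applies $u_k=x_k$, so the closed loop is a simple random walk. Its relaxation is at least $|x_{T-1}|/2$, whose $L^2$ norm is $\sqrt{T-1}/2$. The zero input gives $|y_{t,i}|\le1$. ∎
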